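# Local Fairness Implies Global Fairness to Second Order: Optimal Bounds for Federated Learning, Including Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, group bias is often controlled separately at each client, although the target is the bias on the pooled data. Wang, Payani, Lee and Kompella proved that the global bias exceeds the largest local bias by at most a heterogeneity coefficient. Their theorem covers metrics whose denominators do not depend on the model, and they left calibration open. We prove a high-probability bound for every metric that compares two conditional probabilities, calibration included. Its remainder is a product of two small quantities, so it is of second order in both client heterogeneity and sampling error. The sampling error depends on the total sample size $n$, and not on the number or sizes of the clients. For $K$ identically distributed clients of equal size and a model class of VC dimension $V$, the remainder improves from order at least $\sqrt{K/n}$ to $O(V\log n/n)$. A matching lower bound shows that every term of the new remainder is needed.

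## 1 Introduction

Hospitals, banks and personal devices hold data that would be valuable if pooled, but that often cannot leave their owners. Federated learning [2] lets these owners, called clients, train one model while keeping their records. When the model informs decisions about people, it should also treat demographic groups comparably.

A client can measure bias only on its own records. It is therefore common to mitigate bias client by client [3, 4], a strategy known as *locally fair training* (LFT). By Simpson's paradox, a model that is fair at every client can still be unfair on the pooled data. The value of LFT depends on how large this discrepancy can be.

Wang et al. [1, Theorem 4.6] showed that if every local bias is at most $\alpha$, then the global bias is at most $\alpha+\hat\beta$. Here $\hat\beta$ measures the worst imbalance between the groups in any client's sample. This guarantee has two shortcomings. It excludes calibration, whose denominators change with the model. It is also of first order: $\hat\beta$ is linear in the heterogeneity, and it reflects the sampling noise of the smallest clients even when all clients share one distribution.

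This paper addresses both points, with three contributions.

1. We bound the global bias by $\alpha+C(\kappa+\varepsilon)(\rho+\varepsilon)$. The coefficients $\kappa$ and $\rho$ measure how the client populations differ in group composition and in outcome rates. The term $\varepsilon$ is the statistical error of the *pooled* sample. The bound holds uniformly over a model class, for any number of clients of any sizes.
2. The bound covers calibration, the case left open in [1]. It yields a guarantee whose heterogeneity coefficient does not depend on the model, and it extends to several classes and several groups.
3. We prove that the bound is optimal up to an absolute constant, jointly in $\kappa$, $\rho$ and $\varepsilon$. Two clients with exactly zero local bias attain it.

## 2 Preliminaries

### 2.1 Federated learning

There are $K$ clients. Client $k$ holds $n_k$ records $(X,Y)$ drawn from a distribution $\mathcal D_k$, and all records are independent. Its empirical distribution is $\hat{\mathcal D}_k$. We write
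$$n=\sum_k n_k\ge2,\qquad w_k=\frac{n_k}{n},\qquad \mathcal D=\sum_k w_k\mathcal D_k,\qquad \hat{\mathcal D}=\sum_k w_k\hat{\mathcal D}_k .$$
This is the sampling model of [1]. Training returns a classifier $f$ from a class $\mathcal F$, with prediction $\hat Y=f(X)$. We assume nothing about the training algorithm.

### 2.2 Group fairness

The sensitive attribute $A$ is one of the predictors in $X$. Statistical parity (SP) compares the rate of positive predictions across groups, and equal opportunity (EOP) compares true positive rates [5]. Well-calibration in the sense of [1], also called predictive parity [6], compares how often a positive prediction is correct. Unlike the first two metrics, it conditions on an event chosen by the model.

## 3 Problem formulation

**Definition 3.1 (Event-based fairness metrics).** Let $O,B_0,B_1$ be events determined by $(X,Y,\hat Y)$, with $B_0$ and $B_1$ disjoint. The associated metric is
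$$F(f,\mathcal D)=\Bigl|\frac ab-\frac cd\Bigr|,\qquad a=\mathcal D(O\cap B_0),\quad b=\mathcal D(B_0),\quad c=\mathcal D(O\cap B_1),\quad d=\mathcal D(B_1).$$
As in [1], the metric is *proper* if $b$ and $d$ do not depend on $f$.

All three metrics studied in [1] have this form.

| Metric | $O$ | $B_i$ | Proper |
|---|---|---|---|
| Statistical parity | $\hat Y=1$ | $A=i$ | yes |
| Equal opportunity | $\hat Y=1$ | $A=i,\ Y=1$ | yes |
| Well-calibration | $Y=1$ | $A=i,\ \hat Y=1$ | no |

Following [1], the local biases are $F(f,\hat{\mathcal D}_k)$ and the global bias is $F(f,\hat{\mathcal D})$. The condition $F(f,\hat{\mathcal D}_k)\le\alpha$ includes the requirement that both local denominators are positive. A subscript $k$ means that a quantity is computed under $\mathcal D_k$, and a hat means that it is computed from the empirical distributions. With
$$\beta=\max_k\Bigl|\frac db\,\frac{b_k}{d_k}-1\Bigr|,$$
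the theorem of [1] states that, for proper metrics,
$$F(f,\hat{\mathcal D}_k)\le\alpha\ \text{ for all }k\quad\Longrightarrow\quad F(f,\hat{\mathcal D})\le\alpha+\hat\beta. \tag{1}$$

We take $\mathcal F$ countable to avoid measurability issues. Let $\Pi$ be the largest number of distinct prediction vectors that $\mathcal F$ produces on $2n$ points. For $\delta\in(0,1)$, put
$$\ell=\log(2n\Pi/\delta).$$
Always $\Pi\le|\mathcal F|$. For binary classifiers of VC dimension $V\ge 1$, Sauer's lemma gives $\Pi\le(2n+1)^V$, so $\ell=O(V\log n+\log(1/\delta))$.

We ask two questions.

1. How much larger than the local biases can the global bias be, whether or not the metric is proper?
2. Which parts of this discrepancy are unavoidable?

Sections 4 and 5 answer them in turn.

## 4 Locally fair training

Simpson's paradox needs two things at once. The groups must be spread differently over the clients, and the outcome rates must vary between clients. The coefficient $\beta$ records only the first, so we measure both.

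**Definition 4.1 (Composition and rate heterogeneity).** Fix $f$ with $\gamma=\min(b,d)>0$. Put
$$p_k=\frac{w_kb_k}{b},\quad q_k=\frac{w_kd_k}{d},\quad x=\frac ab,\quad y=\frac cd,\quad x_k=\frac{a_k}{b_k},\quad y_k=\frac{c_k}{d_k},$$
with $x_k=x$ if $b_k=0$ and $y_k=y$ if $d_k=0$. Let $e_k=\max\{|x_k-x|,|y_k-y|\}$. Define
$$\tau=\frac12\sum_k|p_k-q_k|,\qquad \kappa^2=\frac12\sum_k\frac{(p_k-q_k)^2}{p_k+q_k},\qquad \rho^2=\sum_k\frac{p_k+q_k}{2}\,e_k^2,$$
where $0/0=0$.

These coefficients lie in $[0,1]$. Since $\beta=\max_k|p_k/q_k-1|$, we have $\tau\le\beta/2$ and $\kappa^2\le\beta^2/2$. For a proper metric, $\gamma$, $\tau$ and $\kappa$ do not depend on $f$.

Our starting point is an elementary consequence of Kitagawa's decomposition [7]. Proofs are deferred to the appendix.

**Proposition 4.2.** *If $F(f,\mathcal D_k)\le\alpha$ for all $k$, then $F(f,\mathcal D)\le\alpha+\min\{\tau,2\kappa\rho\}$.*

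The proposition also applies to the empirical distributions. However, $\hat\tau$, $\hat\kappa$ and $\hat\rho$ contain the sampling noise of each client, and this noise does not shrink as more clients join. Our main theorem shows that only the noise of the pooled sample matters.

**Theorem 4.3 (Near IID, local implies global to second order).** *There is an absolute constant $C$ such that, for every event-based metric, the following holds with probability at least $1-\delta$. For all $\alpha\in[0,1]$ and all $f\in\mathcal F$ with $\gamma>0$ and $\kappa^2\le1/2$, if $F(f,\hat{\mathcal D}_k)\le\alpha$ for all $k$, then*
$$F(f,\hat{\mathcal D})\le\alpha+\min\Bigl\{\frac{\hat\beta}{2},\ C(\kappa+\varepsilon)(\rho+\varepsilon)\Bigr\},\qquad \varepsilon=\sqrt{\frac{\ell}{n\gamma}} .$$
*All coefficients are evaluated at $f$.*

The first entry of the minimum comes from Proposition 4.2. It holds for every sample and every model, so the result is never weaker than (1). The second entry is the new part. The condition $\kappa^2\le1/2$ holds whenever the population coefficient satisfies $\beta\le1$, which is the whole range in which a remainder $\beta$ is informative. Because the theorem is uniform in $f$ and $\alpha$, it applies to the output of any training algorithm.

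For calibration, $\kappa$ depends on the model. Such dependence was the reason for the restriction to proper metrics in [1]. It can be removed with the mean squared Hellinger distance
$$h^2=\sum_k w_k\int\bigl(\sqrt{d\mathcal D_k}-\sqrt{d\mathcal D}\bigr)^2,$$
which depends on neither the model nor the metric.

**Corollary 4.4 (Model-free heterogeneity).** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, every $f\in\mathcal F$ with $\gamma>0$ and well-defined local biases satisfies*
$$F(f,\hat{\mathcal D})\le\max_kF(f,\hat{\mathcal D}_k)+\frac C\gamma\Bigl(h^2+\frac\ell n\Bigr).$$

For calibration, $\gamma=\min_i\mathcal D(A=i,\hat Y=1)$. The remainder therefore depends on the model only through how often it predicts a positive outcome in each group.

**Corollary 4.5 (Several classes and groups).** *Let $F$ be the maximum of $J$ event-based metrics. Then Corollary 4.4 holds for $F$, with $\ell+\log J$ in place of $\ell$ and with $\gamma$ the smallest of the $2J$ denominators.*

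This covers multi-class calibration and equalized odds, as well as several sensitive attributes. It also covers the largest total variation distance between the prediction distributions of two groups, since that distance is a maximum over sets of classes.

**Remark 4.6 (Size of the improvement).** Consider SP with balanced groups and $K\ge2$ identically distributed clients of size $m$. As $m\to\infty$, the central limit theorem shows that $\hat\tau$ has order $m^{-1/2}=\sqrt{K/n}$, and $\hat\beta\ge2\hat\tau$. Theorem 4.3 gives a remainder $O(\ell/n)$.

No better coefficient built from the group counts can achieve this. Suppose $O$ holds on all records of the clients with $\hat p_k>\hat q_k$, and on no other record. Then every local bias is zero and the global bias equals $\hat\tau$. Hence any deterministic bound that uses only $\alpha$ and the group counts has remainder at least $\hat\tau$ at $\alpha=0$.

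**Remark 4.7 (Why $K$ does not appear).** Each client contributes a product of two sampling errors to the global bias, and these contributions accumulate over clients. But a client with noisy outcomes cannot reliably sit exactly at the tolerance $\alpha$. It either violates the constraint or leaves some slack. Lemma B.1 shows that this slack absorbs the client's own noise.

## 5 Limits of local fairness

The new remainder expands into the four terms $\kappa\rho$, $\kappa\varepsilon$, $\rho\varepsilon$ and $\varepsilon^2$. The next theorem shows that none of them can be reduced.

**Theorem 5.1 (Optimality).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n$ be even, let $\kappa_0,\rho_0\in[0,1/4]$, and let $C_0\log n\le L\le n\gamma_0$. Put $\varepsilon_0=\sqrt{L/(n\gamma_0)}$. In each case below, there are two clients of size $n/2$ and a class $\mathcal F$ whose members all have $\gamma=\gamma_0$, $\kappa=\kappa_0$ and $\rho\le\rho_0$. With the stated probability, some $f\in\mathcal F$ satisfies*
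$$F(f,\hat{\mathcal D}_1)=F(f,\hat{\mathcal D}_2)=0,\qquad F(f,\hat{\mathcal D})\ge c_0(\kappa_0+\varepsilon_0)(\rho_0+\varepsilon_0).$$

*(a) $F$ is well-calibration, $\gamma_0\le1/4$, $|\mathcal F|=\lceil e^L\rceil$, and the probability is at least $1/2$. Moreover, $h^2\le5\gamma_0(\kappa_0+\rho_0)^2$.*

*(b) $F$ is SP, $\gamma_0=1/2$, $n/8$ is a perfect square, $|\mathcal F|=1$, and the probability is at least $e^{-L}$.*

Take $\delta=1/4$ in (a) and $\delta=e^{-L}/2$ in (b). Then $\ell\le2L$, so the lower bound matches Theorem 4.3 up to a constant. Part (a) shows that the dependence on the model class is right. Part (b) shows that the dependence on the confidence level is right even for a proper metric. Setting $\kappa_0=\rho_0$ in (a) shows that Corollary 4.4 is also optimal, including the factor $1/\gamma$.

Part (a) also explains why an extension of (1) to calibration should involve the model class. With $\kappa_0=\rho_0=0$ and $L=n\gamma_0$, the two clients have the same distribution. Yet with probability at least $1/2$, some model has zero local bias and global bias at least $c_0$.

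## 6 Past works

The closest result is [1, Theorem 4.6], whose setting we keep. Chu et al. [8] gave a Chebyshev-type guarantee for locally constrained training with identically distributed clients. Hamman and Dutta [9] measured local and global disparity by mutual information and characterized when one vanishes with the other, for a given joint distribution. Rychener et al. [10] showed that distributional fairness penalties do not decompose over clients. Other methods impose local and global constraints together [11, 12]. To our knowledge, no earlier work gives a local-to-global bound for calibration, or a second-order sampling remainder that is free of $K$.

At the population level, product bounds are familiar from the study of confounding [13, 14, 15], and Good and Mittal [16] studied designs under which contingency tables can be merged safely. Proposition 4.2 belongs to this line, and we claim no novelty for it. Our proof also borrows Cochran's harmonic weights [17], the ghost sample of Vapnik and Chervonenkis [18], and the fourth moment method [19]. Using a negative term to cancel fluctuations is the idea behind offset complexities [20]. In our argument the negative term comes from anti-concentration of the local biases.

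## 7 Conclusion

We determined, up to a constant, the worst-case amount by which the global bias of a federated model can exceed its local biases. The answer is the product $(\kappa+\varepsilon)(\rho+\varepsilon)$. It covers calibration as well as proper metrics, and it does not grow with the number of clients.

**Limitations.** The absolute constants are large and have not been optimized. As in [1], bias is measured on the empirical distributions, and passing to the population bias adds the usual first-order generalization error. Every local bias must be defined. Finally, the group-based metrics of [1] allow general expectations in the numerators and denominators, whereas we treat probabilities of events.

## Appendix A. Auxiliary lemmas

Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The letter $C$ denotes an absolute constant that may change from line to line.

For $s,t\ge0$, let $\Delta(s,t)=(s-t)^2/(s+t)$, the triangular discrimination. It is homogeneous of degree one, and it is bounded by both $|s-t|$ and $2(\sqrt s-\sqrt t)^2$. It is well known that $\sqrt\Delta$ satisfies the triangle inequality. This can be read off from
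$$\Delta(s,t)=2\int_0^\infty(se^{-sz}-te^{-tz})^2\,dz .$$

**Lemma A.1.** *If $N$ is binomial with mean $\bar N$, then $\mathbb E\,e^{\Delta(N,\bar N)/4}\le5$.*

*Proof.* We have $N+\bar N\ge\max\{\bar N,|N-\bar N|\}$. So for $t>0$, the event $\Delta(N,\bar N)\ge t$ implies $|N-\bar N|\ge z:=\max\{\sqrt{\bar Nt},t\}$. By Bernstein's inequality, its probability is at most
$$2\exp\Bigl(-\frac{z^2}{2\bar N+2z/3}\Bigr)\le2e^{-3t/8}.$$
The expectation is therefore at most $1+\frac12\int_0^\infty e^{-t/8}dt=5$. ∎

**Lemma A.2.** *Let $U$ be a sum of independent centered variables, each bounded in absolute value by $D\ge1$. Let $\varsigma^2=\mathbb EU^2$. Then*
$$\mathbb E\min(1,U^+)\ge\frac{\varsigma^2}{4(D^2+3\varsigma^2)} .$$

*Proof.* Assume $\varsigma>0$ and put $t=\sqrt{D^2+3\varsigma^2}\ge1$. Then $\mathbb EU^4\le\varsigma^2t^2$. Hölder's inequality gives $\mathbb E|U|\ge\varsigma^3/(\mathbb EU^4)^{1/2}$, so
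$$\mathbb EU^+=\tfrac12\mathbb E|U|\ge\varsigma^2/(2t).$$
For $z\ge0$ we have $t\min(1,z)\ge\min(t,z)\ge z-z^2/(4t)$. Taking $z=U^+$ and averaging gives $t\,\mathbb E\min(1,U^+)\ge\varsigma^2/(4t)$. ∎

## Appendix B. Missing proofs in Section 4

Put $g=x-y$ and $\mu=(x+y)/2$, and define $g_k,\mu_k$ in the same way. Then $|g_k-g|\le2e_k$ and $|\mu_k-\mu|\le e_k$. By the Cauchy–Schwarz inequality,
$$\sum_k|p_k-q_k|\,e_k\le2\kappa\rho. \tag{2}$$

**Proof of Proposition 4.2.** Both $(p_k)$ and $(q_k)$ sum to one. Hence, for any constant $z$,
$$g=\sum_k(p_kx_k-q_ky_k)=\sum_k\frac{p_k+q_k}{2}\,g_k+\sum_k(p_k-q_k)(\mu_k-z).$$
The first sum on the right has absolute value at most $\alpha$. The choice $z=1/2$ bounds the second by $\tau$, and the choice $z=\mu$ bounds it by $2\kappa\rho$. ∎

The proof of Theorem 4.3 treats first one client, then one model, and finally the whole class.

### B.1 One client

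Fix a model with $\gamma>0$ and a tolerance $\alpha\in[0,1]$. Put
$$\nu=n\gamma,\qquad u=\gamma/b,\qquad v=\gamma/d,$$
so that $\max(u,v)=1$.

Each record has one of five *types*. It lies in $B_i\cap O$ or in $B_i\setminus O$ for some $i\in\{0,1\}$, or it lies in neither $B_i$. The *table* of client $k$ consists of the number $N_i$ of its records in $B_i$ and the number $S_i$ in $B_i\cap O$. Call the table *admissible* if
$$N_0,N_1\ge1\quad\text{and}\quad S_0/N_0-S_1/N_1\le\alpha.$$

Let $s=\alpha-g_k$. For any table, define
$$P=uN_0,\quad Q=vN_1,\quad T=\frac{P+Q}2,\quad \theta=\frac{P-Q}{P+Q},\quad M=\Delta(P,Q)=2T\theta^2,$$
$$G_0=u(S_0-x_kN_0),\qquad G_1=v(S_1-y_kN_1),\qquad \xi=\theta(G_0+G_1),$$
with $\theta=0$ if $T=0$. The quantity to be controlled is
$$Z=G_0-G_1-Ts=uS_0-vS_1-\alpha T-(P-Q)\mu_k. \tag{3}$$

When $N_0,N_1\ge1$, put $W=G_0/P-G_1/Q$. The table is then admissible exactly when $W\le s$. Since $T(1-\theta^2)W=(1-\theta)G_0-(1+\theta)G_1$, we have
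$$Z=\xi-T(1-\theta^2)(s-W)-T\theta^2s .$$

For an admissible table, set $I=0$ and define its *slack* by
$$\pi=\min\bigl\{1,\ T(1-\theta^2)(s-W)+T\theta^2s^+\bigr\}.$$
For any other table, set $I=\pi=1$. Thus $0\le\pi\le1$, and
$$Z\le\xi-\pi+\tfrac12s^-M\qquad\text{for every admissible table.} \tag{4}$$

Now let the table be the random one generated by the client's sample. Then $\mathbb EP=\nu p_k$ and $\mathbb EQ=\nu q_k$. Put
$$\bar M=\nu\Delta(p_k,q_k),\qquad R=\Delta(P,\nu p_k)+\Delta(Q,\nu q_k).$$
The triangle inequality gives $\sqrt M\le\sqrt{\bar M}+\sqrt{2R}$. Since $u,v\le 1$, Lemma A.1 and the Cauchy–Schwarz inequality give $\mathbb Ee^{R/8}\le5$. Together with Jensen's inequality, these facts yield
$$M\le\tfrac32\bar M+6R,\qquad \mathbb ER\le13,\qquad \mathbb Ee^{tR}\le e^{13t}\quad(0\le t\le1/8). \tag{5}$$

**Lemma B.1.** *There is an absolute constant $\lambda_0>0$ such that:*

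*(i) $\mathbb Ee^{\lambda(\xi-\pi)}\le e^{80\lambda^2\bar M}$ for $0<\lambda\le\lambda_0$.*

*(ii) $\mathbb E\exp(s^-R/50-I)\le1$.*

*(iii) Changing the type of one record changes each of $\xi$ and $M$ by at most $6$, and each of $\pi$ and $I$ by at most $1$.*

The exponent in (i) has no constant term. This is what removes the dependence on $K$.

*Proof of (i).* Let $\sigma=ux_k(1-x_k)+vy_k(1-y_k)\le1/2$. Given $(N_0,N_1)$, the counts $S_0,S_1$ are independent binomials with success probabilities $x_k,y_k$. So $\xi$ is conditionally a sum of independent centered variables bounded by $1$. Its conditional variance is at most $\theta^2\sigma(P+Q)=\sigma M$.

Take $\lambda\le1/10$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$, followed by (5), gives
$$\mathbb Ee^{2\lambda\xi}\le\mathbb Ee^{4\lambda^2\sigma M}\le\exp(6\lambda^2\sigma\bar M+312\lambda^2\sigma).$$
Also $\mathbb Ee^{-2\lambda\pi}\le e^{-\lambda\mathbb E\pi}$, because $e^{-z}\le1-z/2$ on $[0,1]$. By the Cauchy–Schwarz inequality,
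$$\mathbb Ee^{\lambda(\xi-\pi)}\le\exp\bigl(3\lambda^2\sigma\bar M+156\lambda^2\sigma-\tfrac12\lambda\,\mathbb E\pi\bigr). \tag{6}$$
If $\bar M\ge1$, this proves (i).

Suppose $\bar M<1$. It suffices to prove $\mathbb E\pi\ge c_1\sigma$ for an absolute constant $c_1>0$. The last two terms in (6) then have a nonpositive sum for $\lambda\le c_1/312$.

By (5), $\mathbb EM\le80$, so $M\le160$ with probability at least $1/2$. Condition on values $(N_0,N_1)$ for which $M\le160$. If either count is zero, then $\pi=1$. Otherwise $2T\ge1$, and we apply Lemma A.2 to $\pm TW$.

The summands of $TW$ are bounded by $\max_iT/N_i$. If $|\theta|\le1/2$, this is at most $T/\min(P,Q)=1/(1-|\theta|)\le2$. If $|\theta|>1/2$, it is at most $T\le2M\le320$. Since $P,Q\le2T$, the conditional variance of $TW$ satisfies
$$T^2\Bigl(\frac{ux_k(1-x_k)}{P}+\frac{vy_k(1-y_k)}{Q}\Bigr)\ge\frac{T\sigma}2\ge\frac\sigma4 .$$
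Hence $\min(1,TW^+)$ and $\min(1,TW^-)$ both have conditional mean at least $2c_1\sigma$, where $c_1=1/(32(320^2+1))$.

If $s\le0$, a table with $W>0$ is not admissible, so $\pi\ge\min(1,TW^+)$. If $s>0$, an admissible table has $s-W\ge W^-$ and $s\ge W^+$. Concavity of $\min(1,\cdot)$ then gives
$$\pi\ge(1-\theta^2)\min(1,TW^-)+\theta^2\min(1,TW^+),$$
and this also holds for inadmissible tables, where $\pi=1$. In every case the conditional mean of $\pi$ is at least $2c_1\sigma$. Therefore $\mathbb E\pi\ge c_1\sigma$.

*Proof of (ii).* Note that $s^-\le1$. Given $N_0,N_1\ge1$, the variable $W-s=S_0/N_0-S_1/N_1-\alpha$ is at most $I$ and has mean $-s$. If a count is zero, then $I=1$. Hence $\mathbb P(I=1)\ge s^-$. By the Cauchy–Schwarz inequality and (5),
$$\bigl(\mathbb Ee^{s^-R/50-I}\bigr)^2\le\mathbb Ee^{s^-R/25}\;\mathbb Ee^{-2I}\le\exp\Bigl(\frac{13}{25}s^--(1-e^{-2})s^-\Bigr)\le1 .$$

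*Proof of (iii).* Mark the changed table by primes. From $\theta(P+Q)=P-Q$ and the same identity for the changed table,
$$|\theta'-\theta|(P+Q)\le2\bigl(|P'-P|+|Q'-Q|\bigr)\le4 .$$
Both $\xi$ and $M$ have the form $\theta\Sigma$, with $\Sigma=G_0+G_1$ or $\Sigma=P-Q$. In each case $|\Sigma|\le P+Q$ and $|\Sigma'-\Sigma|\le2$. Thus
$$|\theta'\Sigma'-\theta\Sigma|\le|\Sigma'-\Sigma|+|\theta'-\theta|\,|\Sigma|\le6 .$$
Finally, $\pi$ and $I$ take values in $[0,1]$. ∎

### B.2 One model

We prove the bound for a fixed model in a form that tolerates changes to some records. This will let one model stand in for all models close to it.

**Proposition B.2.** *Fix $f$ with $\gamma>0$ and $\kappa^2\le1/2$. Let $L\ge1$ and $\eta=\sqrt{L/\nu}$. With probability at least $1-(4n+14)e^{-L}$, the following holds for every $\alpha\in[0,1]$ and every way of changing the types of at most $L$ records. If all local biases of the changed data are at most $\alpha$, then its global bias is at most $\alpha+C(\kappa+\eta)(\rho+\eta)$.*

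*Proof.* We may assume $\eta\le1/16$, since otherwise the claim is trivial for $C\ge256$. Rounding $\alpha$ up to a multiple of $1/n$ costs at most $1/n\le\eta^2$. So it suffices to treat the $n+1$ grid values of $\alpha$. From now on, the quantities of Section B.1 carry the client index $k$. Note that
$$\sum_k\bar M_k=2\nu\kappa^2,\qquad \bar M_k\le\nu|p_k-q_k|. \tag{7}$$

*Step 1: the local terms.* The clients are independent. Apply Markov's inequality to the product over $k$ in Lemma B.1(i), with $\lambda=\lambda_0\eta/(\kappa+\eta)$. With probability at least $1-e^{-L}$,
$$\sum_k(\xi_k-\pi_k)\le160\lambda\nu\kappa^2+L/\lambda\le C\nu\eta(\kappa+\eta). \tag{8}$$
In the same way, Lemma B.1(ii) gives, with probability at least $1-e^{-L}$,
$$\sum_ks_k^-R_k\le50\Bigl(\sum_kI_k+L\Bigr). \tag{9}$$
We require (8) and (9) for every grid value of $\alpha$ and for both orderings of $B_0,B_1$. The total failure probability is at most $4(n+1)e^{-L}$.

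*Step 2: the pooled terms.* Consider the five statistics
$$P_\bullet=\sum_kP_k,\quad Q_\bullet=\sum_kQ_k,\quad \sum_ku(S_{0k}-xN_{0k}),\quad \sum_kv(S_{1k}-yN_{1k}),\quad \Lambda=\sum_k(P_k-Q_k)(\mu_k-\mu).$$
Each is a sum over records of independent variables bounded by $1$ in absolute value. The first four have means $\nu,\nu,0,0$ and variances at most $\nu$. By (2), $|\mathbb E\Lambda|\le2\nu\kappa\rho$. The variance of $\Lambda$ is at most $\nu\sum_k(p_k+q_k)e_k^2=2\nu\rho^2$.

By Bernstein's inequality, such a sum with variance at most $\varsigma^2$ lies within $\varsigma\sqrt{2L}+2L$ of its mean, with probability at least $1-2e^{-L}$. We require these five events as well. Changing at most $L$ records moves each statistic by at most $2L$.

Use primes for the changed data, keeping all population quantities fixed. Let $x',y'$ be its two pooled rates. After the change, the third and fourth statistics equal $P'_\bullet(x'-x)$ and $Q'_\bullet(y'-y)$. Since $L=\nu\eta^2$ and $\sqrt2\,\eta+4\eta^2\le2\eta$, we obtain
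$$|P'_\bullet-\nu|,\ |Q'_\bullet-\nu|\le2\nu\eta,\qquad |x'-x|,\ |y'-y|\le3\eta,\qquad |\Lambda'|\le\nu(2\kappa\rho+2\rho\eta+4\eta^2). \tag{10}$$

*Step 3: combining the terms.* Suppose all local biases of the changed data are at most $\alpha$. Order $B_0,B_1$ so that $x'\ge y'$, and put $t=x'-y'-\alpha$. We may assume $t>0$. Summing (3) over clients gives
$$\sum_kZ'_k+\Lambda'=\frac{P'_\bullet+Q'_\bullet}{2}\,t+(P'_\bullet-Q'_\bullet)\Bigl(\frac{x'+y'}2-\mu\Bigr)\ge\frac78\nu t-12\nu\eta^2, \tag{11}$$
where the inequality uses (10).

Every changed table is admissible. So at most $L$ of the original tables are inadmissible, and (9) gives $\sum_ks_k^-R_k\le100L$. By (4), Lemma B.1(iii), (5) and (8),
$$\sum_kZ'_k\le\sum_k(\xi_k-\pi_k)+\frac12\sum_ks_k^-M_k+10L\le\frac34\sum_ks_k^-\bar M_k+C\nu\eta(\kappa+\eta).$$
By (10), $s_k^-=(g_k-\alpha)^+\le2e_k+t+6\eta$. Then (2), (7) and $\kappa^2\le1/2$ give
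$$\frac34\sum_ks_k^-\bar M_k\le3\nu\kappa\rho+\frac32\nu\kappa^2(t+6\eta)\le3\nu\kappa\rho+\frac34\nu t+9\nu\kappa\eta .$$
Substituting these bounds and the bound on $\Lambda'$ into (11) yields
$$\tfrac78\nu t\le\tfrac34\nu t+C\nu(\kappa+\eta)(\rho+\eta).$$
Hence $t\le8C(\kappa+\eta)(\rho+\eta)$. ∎

### B.3 Proof of Theorem 4.3

Proposition 4.2, applied to the empirical distributions, gives the remainder $\hat\tau\le\hat\beta/2$. It remains to prove the second entry of the minimum.

Let $\mathcal F_0$ be the set of models with $\gamma>0$ and $\kappa^2\le1/2$. For $f\in\mathcal F_0$, put $\Psi(f)=(\kappa+\varepsilon)(\rho+\varepsilon)$, which is at least $\ell/n>0$. Set $L=4\ell$.

Draw a ghost sample, that is, an independent copy of all clients' data. Partition $\mathcal F_0$ according to the predictions on the ghost sample. There are at most $\Pi$ parts. In each part, choose a representative whose value of $\Psi$ is at most twice the infimum over that part.

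The representatives are independent of the real data. So the conclusion of Proposition B.2 holds for all of them, except with probability at most
$$\Pi(4n+14)e^{-4\ell}\le\delta/2 .$$

Next we show that models which agree on the ghost sample nearly agree on the real one. Swap each real record with its ghost copy, independently and with probability $1/2$. This preserves the joint law. Condition on the $2n$ records before swapping, and consider two prediction vectors on them that differ in more than $L$ positions. The probability that all these positions end up in the real sample is at most $2^{-L}$. There are at most $\Pi^2$ pairs of vectors. Thus, except with probability $\Pi^22^{-4\ell}\le\delta/2$, any two models that agree on the ghost sample disagree on at most $L$ real records.

Suppose both good events occur. Take $f\in\mathcal F_0$ with all local biases at most $\alpha$, and let $f^*$ be its representative. The record types under $f$ differ from those under $f^*$ on at most $L$ records. Apply Proposition B.2 to $f^*$, for which $\eta=2\varepsilon(f^*)$. It gives
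$$F(f,\hat{\mathcal D})\le\alpha+4C\Psi(f^*)\le\alpha+8C\Psi(f).$$
The resulting statement involves only the real data, and it holds with probability at least $1-\delta$. ∎

### B.4 Proofs of the corollaries

**Proof of Corollary 4.4.** Let $h_k^2=\int(\sqrt{d\mathcal D_k}-\sqrt{d\mathcal D})^2$. The triangle inequality in $L^2$ gives $|\sqrt{\mathcal D_k(E)}-\sqrt{\mathcal D(E)}|\le h_k$ for every event $E$. Therefore
$$\Delta(p_k,w_k)=\frac{w_k}{b}\Delta(b_k,b)\le\frac{2w_kh_k^2}{\gamma},$$
and the same bound holds for $\Delta(q_k,w_k)$. Since $\Delta(p_k,q_k)\le2\Delta(p_k,w_k)+2\Delta(q_k,w_k)$, we get $\kappa^2\le4h^2/\gamma$.

For the rates,
$$\sqrt{b_k}\,|x_k-x|\le2\bigl|\sqrt{a_k}-\sqrt{xb_k}\bigr|\le2\bigl|\sqrt{a_k}-\sqrt a\bigr|+2\sqrt x\,\bigl|\sqrt b-\sqrt{b_k}\bigr|\le4h_k .$$
Hence $\sum_kp_k(x_k-x)^2\le16h^2/\gamma$, and likewise $\sum_kq_k(y_k-y)^2\le16h^2/\gamma$.

For $p,q\ge0$ we have $p+q\le4\min(p,q)+4\Delta(p,q)$. Indeed, the first term suffices when $|p-q|\le(p+q)/2$, and the second suffices otherwise. Since $e_k\le1$,
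$$\rho^2\le2\sum_k\min(p_k,q_k)e_k^2+4\kappa^2\le80h^2/\gamma .$$

If $\kappa^2>1/2$, then $h^2/\gamma>1/8$ and the claim is trivial. Otherwise it follows from Theorem 4.3 and $(\kappa+\varepsilon)(\rho+\varepsilon)\le\kappa^2+\rho^2+2\varepsilon^2$. ∎

**Proof of Corollary 4.5.** Apply Corollary 4.4 to each of the $J$ metrics with failure probability $\delta/J$, and take a union bound. ∎

## Appendix C. Missing proofs in Section 5

We use the following form of the method of types. A multinomial vector with $m$ trials and positive cell probabilities $t_1,\dots,t_j$ equals any given feasible count vector $z$ with probability at least
$$(m+1)^{-j}\exp\Bigl(-\sum_{i=1}^j\frac{(z_i-mt_i)^2}{mt_i}\Bigr). \tag{12}$$
This is [21, Theorem 11.1.4], combined with the bound of the Kullback–Leibler divergence by the $\chi^2$ divergence.

**Proof of Theorem 5.1.** We first construct target tables with the required biases. We then show that they occur with the stated probability.

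*The target tables.* Put $r=\sqrt{n\gamma_0}/2$ and $\zeta=\varepsilon_0/64\le1/64$. Then $r\zeta=\sqrt L/128$. Choose $C_0\ge32$ large enough that $r\zeta\ge10$.

Index the eight cells by client $k\in\{1,2\}$, group $i\in\{0,1\}$ and outcome $o\in\{0,1\}$. Give each cell two signs, $\iota=(-1)^{k+i+1}$ and $\jmath=(-1)^{k+o}$, and the weight
$$\omega_{kio}=(1+\iota\kappa_0)(1+\jmath\rho_0)\in[9/16,\,25/16].$$
Define the positive integers
$$\phi_+=\lceil r(1+\kappa_0+\zeta)\rceil,\qquad \phi_-=\lfloor r(1-\kappa_0-\zeta)\rfloor,$$
and define $\psi_\pm$ in the same way from $\rho_0$. The target counts are $z_{kio}=\phi_\iota\psi_\jmath$.

We have $\phi_\pm\le2r$ and $|\phi_\pm-r(1\pm\kappa_0)|\le2r\zeta$, and similarly for $\psi_\pm$. Hence
$$|z_{kio}-r^2\omega_{kio}|\le7r^2\zeta. \tag{13}$$
Each client's target table has rank one, so its local bias is zero. The bias of the pooled table is
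$$\frac{(\phi_+-\phi_-)(\psi_+-\psi_-)}{(\phi_++\phi_-)(\psi_++\psi_-)}\ge\frac{4r^2(\kappa_0+\zeta)(\rho_0+\zeta)}{(2r+1)^2}\ge2^{-13}(\kappa_0+\varepsilon_0)(\rho_0+\varepsilon_0).$$

*The coefficients.* In both constructions below, every model gives cell $(i,o)$ of client $k$ the probability $\gamma_0\omega_{kio}/2$. Then
$$b=d=\gamma_0,\qquad (p_1,p_2)=(q_2,q_1)=\Bigl(\frac{1+\kappa_0}2,\frac{1-\kappa_0}2\Bigr),$$
so $\gamma=\gamma_0$ and $\kappa=\kappa_0$. All local and pooled rates lie in $[\frac{1-\rho_0}2,\frac{1+\rho_0}2]$, so $\rho\le\rho_0$.

*Part (a).* Let $J=\lceil e^L\rceil$. The predictors are $A$ and bits $U_0,U_1,\dots,U_J$. At client $k$, set
$$\mathbb P(U_0=1,A=i,Y=o)=\gamma_0\omega_{kio},\qquad \mathbb P(U_0=0,A=i,Y=o)=\tfrac14-\gamma_0 .$$
The bits $U_1,\dots,U_J$ are fair, mutually independent, and independent of $(U_0,A,Y)$. The models are $f_j=U_0U_j$ for $1\le j\le J$.

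The average of $\omega_{1io}$ and $\omega_{2io}$ is at least $15/16$, and each differs from it by at most $\kappa_0+\rho_0$. Bounding the squared Hellinger distance by the $\chi^2$ divergence gives
$$h^2\le\tfrac{64}{15}\gamma_0(\kappa_0+\rho_0)^2 .$$

Let $m_{kio}$ count the records of client $k$ with $U_0=1$, $A=i$ and $Y=o$. Its mean is $2r^2\omega_{kio}$ and its variance is at most $25r^2/8$. By Chebyshev's inequality, all eight counts are within $r^2\zeta$ of their means with probability at least $1-25/(r\zeta)^2\ge3/4$.

Condition on values of $(U_0,A,Y)$, for all records, for which this happens. By (13),
$$m_{kio}\ge r^2/2,\qquad |z_{kio}-m_{kio}/2|\le8r^2\zeta .$$
In particular, $0\le z_{kio}\le m_{kio}$. The numbers of records selected by the models are $\mathrm{Bin}(m_{kio},1/2)$ variables, independent across cells and across models. By (12), each model produces all eight target counts with probability at least
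$$\bigl(n^{-2}e^{-512r^2\zeta^2}\bigr)^8=n^{-16}e^{-L/4}\ge e^{-3L/4}.$$
The conditional probability that no model does so is at most $\exp(-e^{L/4})\le1/4$. This proves (a).

*Part (b).* The predictors are $A$ and one bit $U$, with $\mathbb P(A=i,U=o)=\omega_{kio}/4$ at client $k$. The only model is $f=U$, and the label is arbitrary.

Here $r=\sqrt{n/8}$ is an integer, so $\phi_++\phi_-=\psi_++\psi_-=2r$. Each client's target counts therefore sum to $4r^2=n/2$ and are feasible. The cell means are $r^2\omega_{kio}$. By (12) and (13), both clients produce their target tables with probability at least
$$n^{-8}\exp\Bigl(-8\cdot49\cdot\frac{16}{9}\,r^2\zeta^2\Bigr)\ge e^{-L}.$$
This proves (b). ∎
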